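# Finite optimal gain in graded-response perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graded-response perceptron is loaded beyond capacity with Gaussian inputs and independent random targets that stay away from saturation. Output errors are penalized by their $s$-th power, $1\le s\le2$, without tolerance. We ask which gain minimizes the exact ground-state cost. As the load $\alpha$ decreases to 1, the optimal gain is $(\alpha-1)^{-1/2+o(1)}$, and the ratio of the minimal cost to its high-gain value tends to $(2-s)/(2+s)$. For the linear cost this ratio is one third. For two-level targets the optimal gain is shown to be finite at every load $\alpha>1$. No replica ansatz is used.

Short title: Optimal gain of graded perceptrons.

## 1. Introduction

The gain of a graded-response perceptron can be absorbed in the norm of its couplings. When that norm is left free, training therefore selects a gain. The capacity at a prescribed gain was computed by Bollé, Kühn and van Mourik [1]. Bollé and Erichsen [2] then treated the overloaded network in the Gardner–Derrida ensemble [3]. For linear and quadratic costs, their replica-symmetric (RS) capacity at fixed output error increases monotonically with the gain. This suggests that the best couplings lie at infinity.

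In this paper we ask whether that is so for the true ground state. We take Gaussian inputs and targets bounded away from saturation. The answer is negative in two settings. For any such target distribution, we find the ground-state cost as an explicit function of the gain, to leading order as $\alpha\downarrow1$. For two-level targets, such as the values 0.1 and 0.9 customary for logistic units [4], we prove that a finite gain is strictly better than all high gains at every $\alpha>1$.

For convex losses, the existence of unregularized minimizers is well understood [5,6]. Non-convex losses have been solved when the landscape is simple near its minimum [7,8], and the performance of message passing is known beyond that regime [9]. A variational formula for the spherical perceptron with a bounded continuous potential has recently been proved [10]. It applies to one potential, hence one gain, at a time. To our knowledge, neither it nor the other results determine the optimal gain.

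Our method borrows several ideas. The passage to a parity-check matrix is that of Candès and Tao [11]. It leads to sparse approximation in a random dictionary, studied with replicas in [12]. The second moment over a sectioned dictionary follows the analysis of sparse regression codes [13]. The use of many nearly orthogonal replicas to improve concentration is due to Subag [14].

Section 2 defines the model and Section 3 sets up the general tools. Section 4 states and discusses the results, and Section 5 lists what remains open. The Appendix contains the proofs of the theorems.

## 2. Ground states at a given gain

There are $p=\lfloor\alpha N\rfloor$ patterns, with $\alpha>1$, and we put $k=p-N$. The inputs $\xi^\mu\in\mathbb R^N$ are independent standard Gaussian vectors, forming the rows of a matrix $\Xi$. The targets $\zeta^\mu$ are i.i.d., independent of the inputs, and satisfy
$$0<\zeta_0:=\operatorname{ess\,sup}|\zeta^\mu|<1 .$$

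The input–output relation $g$ is odd, non-decreasing and Lipschitz, with $g(\infty)=1$. It has a continuous positive derivative wherever $|g|<1$. Both the hyperbolic tangent and the piecewise-linear relation of [2] qualify.

For $1\le s\le2$ define
$$V_\mu(h)=|g(h)-\zeta^\mu|^s,\qquad \Phi(h)=\sum_\mu V_\mu(h_\mu),\qquad E(w)=\Phi(\Xi w).$$
The ground-state cost at gain $\gamma$ is
$$f_N(\gamma)=\frac1N\min_{|w|=\gamma}E(w).$$
The cases $s=1$ and $s=2$ are the perceptron and adaline costs of [2] at zero tolerance.

Since $g$ is odd, we may assume $\zeta^\mu\ge0$. Put
$$b_\mu=g^{-1}(\zeta^\mu),\qquad c_\pm=(1\mp\zeta_0)^s,\qquad \Delta=c_--c_+ .$$
The $b_\mu$ are bounded. The $V_\mu$ are uniformly Lipschitz and at most $c_-\le4$, and
$$c\min(|x|,1)^s\le V_\mu(b_\mu+x)\le C|x|^s,\qquad V_\mu(h)\le(1-\zeta^\mu)^s\quad\text{for }h\ge b_\mu. \tag{1}$$
As $h\to\pm\infty$, $V_\mu(h)$ tends uniformly to $(1\mp\zeta^\mu)^s\ge c_+$. Thus $c_+$ is the lowest price of a saturated pattern.

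Below, "w.h.p." means with probability tending to one as $N\to\infty$, all other parameters being fixed. The positive constants $c,C$ may change from line to line.

## 3. Parity-check theory

Gaussian matrices have independent standard entries. We use five standard facts.

**(T1)** For $n\ge m$, the singular values of an $n\times m$ Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [15].

**(T2)** For $n\ge m\ge2$, the smallest one is at most $t\sqrt n$ with probability at most $(ent/(n-m+1))^{n-m+1}\le e^nt^{n-m+1}$ [16, Prop. A.3].

**(T3)** Let $H\subset\mathbb R^p$ be closed, and let $G\in\mathbb R^p$, $G'\in\mathbb R^N$ be independent Gaussian vectors. Gordon's min–max inequality [17] gives
$$\mathbb P(\Xi z\in H\text{ for some unit }z)\le2\,\mathbb P(\operatorname{dist}(G,H)\le|G'|).$$

**(T4)** The infimum of $E$ over a fixed set deviates from its mean by $x$ or more with probability at most $2e^{-x^2/8p}$. This is the bounded-differences inequality [18].

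**(T5)** The $x$-neighbourhood of a set of Gaussian measure $P$ has measure at least $1-P^{-1}e^{-x^2/4}$ [18].

The first lemma describes the attainable fields by linear checks and recovers the norm of the couplings.

**Lemma 1.** *An $(n+k)\times n$ Gaussian matrix $X$ can be coupled to a $k\times(n+k)$ Gaussian matrix $A$ so that $\operatorname{range}X=\ker A$. Given $A$ and $h\in\ker A$, the solution of $Xv=h$ has $|v|^2$ distributed as $|h|^2/\chi^2_{k+1}$.*

*Proof.* Both subspaces are uniformly distributed, so we can draw $X$ and $A$ independently given a common subspace. On that subspace $XX^T$ is rotation invariant and has the spectrum of $X^TX$. It is therefore an $n$-dimensional Wishart matrix with $n+k$ degrees of freedom. The law of $h^T(XX^T)^{-1}h$ is then classical. ∎

The second lemma produces approximate solutions of the checks.

**Lemma 2.** *Let $A$ be Gaussian with $k$ rows, let $a\in\mathbb R^k$ satisfy $|a|^2\le2k$, and let $0<t\le1$. Let $\nu$ be a law of pairs $(x,\lambda)$ with $|x|=1$ and $|\lambda|\le\lambda_0\le1$. There is a random measure $Z\ll\nu$, carried by $\{|Ax+\lambda a|\le4t\sqrt k\}$, whose mass $|Z|$ has mean at least $3/4$, and such that*
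$$\mathbb E(Z\otimes Z)\le\max(\psi,t/2)^{-k}\,e^{2k\lambda_0^2|q|}\;\nu\otimes\nu, \tag{2}$$
*where $q=x\cdot x'$ and $\psi=\sqrt{1-q^2}$.*

*Proof.* Let $\omega$ be $\exp(-|Ax+\lambda a|^2/2t^2)$ divided by its mean. Take for $Z$ the restriction of $\omega\nu$ to the stated set. Under the law tilted by $\omega$, the mean of $|Ax+\lambda a|^2$ is at most $3t^2k$. Markov's inequality gives $\mathbb E|Z|\ge3/4$.

With $\bar q=q/(1+t^2)$, Gaussian integration gives
$$\mathbb E\,\omega\omega'=(1-\bar q^2)^{-k/2}\exp\left[\frac{|a|^2}{1+t^2}\cdot\frac{2\bar q\lambda\lambda'-\bar q^2(\lambda^2+\lambda'^2)}{2(1-\bar q^2)}\right].$$
The last fraction is at most $|q\lambda\lambda'|$, and $1-\bar q^2\ge\max(\psi^2,t^2/2)$. ∎

Two remarks will control nearly parallel pairs. First, for $t\le\tau_0\le1$, a dyadic decomposition shows that the region $\psi\le\tau_0$ contributes to $\mathbb E|Z|^2$ at most
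$$\log_2(4/t)\,(2e^2)^k\max_{t/2\le\tau\le\tau_0}\tau^{-k}\,\nu^{\otimes2}(\psi\le\tau). \tag{3}$$
Second, in a cube of bounded side in $\mathbb R^m$, the points within $C\tau\sqrt m$ of a line have volume at most $C'^m\tau^{m-1}$. We call this the tube bound.

## 4. Results for specific regimes

### 4.1. Loads just above one

Write
$$\alpha=1+\delta,\qquad L=\ln(1/\delta),\qquad\gamma=\delta^{-\theta},\qquad \kappa(\theta)=1-\frac1{\theta+1/s}.$$

**Theorem 1.** *Under the assumptions of Section 2, for every $\varepsilon>0$ there is $\delta_0>0$ such that the following hold for $0<\delta<\delta_0$.*

*(a) W.h.p., simultaneously for all $\gamma>0$,*
$$f_N(\gamma)\ge\big[c_+\,\kappa(\max(\theta,\tfrac12))-\varepsilon\big]\,\delta ,$$
*and moreover $f_N(\gamma)\ge\delta/\varepsilon$ whenever $\theta\le\frac12-\varepsilon$.*

*(b) For each fixed $\theta\ge\frac12+\varepsilon$, w.h.p.*
$$f_N(\gamma)\le\big[c_+\,\kappa(\theta)+\varepsilon\big]\,\delta .$$

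The function $\kappa$ increases strictly from $\kappa(\frac12)=(2-s)/(2+s)$ to 1. Hence every optimal gain is $\delta^{-1/2+o(1)}$. Taking $N\to\infty$ first and $\delta\to0$ last, we obtain in probability
$$\frac{\min_\gamma f_N(\gamma)}{\alpha-1}\to\frac{2-s}{2+s}\,(1-\zeta_0)^s,\qquad\quad \frac{f_N(\gamma)}{\alpha-1}\bigg|_{\gamma\to\infty}\to(1-\zeta_0)^s .$$
For $s=1$, $f_N/\alpha$ is the average output error of [2]. At a small fixed error, the best gain thus supports asymptotically three times the excess load $\alpha-1$ that infinite gain does. For $s=2$ the ratio of the two costs tends to zero.

The formula has a simple reading. The fields must satisfy $k$ checks. Saturating $m$ patterns supplies $m$ free parameters, and choosing those patterns supplies an entropy of about $mL$. The other $k-m$ checks must hold by coincidence, to relative precision $\delta^\rho$ with $\rho=\theta+1/s-1$. The balance $mL=(k-m)\rho L$ gives $m/k=\kappa(\theta)$.

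Replica symmetry misses this balance. The RS cost of [2] is
$$f_{RS}=\sup_{x>0}\left\{-\frac1{2x}+\alpha\left\langle\int{\rm D}t\,\min_h\Big[V(\gamma h)+\frac{(h-t)^2}{2x}\Big]\right\rangle\right\},$$
where ${\rm D}t$ is the standard Gaussian measure and the brackets average over the target. Trying $h=t$ and $h=b/\gamma$ bounds the minimum by $\min\{4,(t-b/\gamma)^2/2x\}$. For $\theta\ge\frac12$ the expression in braces is then at most $(C\delta-ce^{-Cx})/2x$, so $f_{RS}\le C\delta/L$. At each $\theta>\frac12$, RS therefore underestimates the cost by a factor that diverges as $\alpha\downarrow1$.

### 4.2. Two-level targets at any load

**Theorem 2.** *Assume in addition that $|\zeta^\mu|=\zeta_0$ for all $\mu$. For every $\alpha>1$ there are $\Gamma<\infty$ and $\eta>0$ such that w.h.p.*
$$\min_{\gamma\le\Gamma}f_N(\gamma)\le\inf_{\gamma\ge\Gamma}f_N(\gamma)-\eta .$$
*In particular $E$ has a global minimizer, and all its global minimizers have norm less than $\Gamma$.*

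The proof does not require the value of the high-gain cost. At high gain only $N+o(N)$ patterns can be unsaturated. We start from a best arrangement of signs and show that, at a suitable finite gain, it can be rearranged to fit extensively more than $N$ patterns almost exactly, while few signs change.

## 5. Concluding remarks

In both settings an overloaded graded-response perceptron prefers a finite gain. A finite gain lets it exploit near-coincidences among exponentially many choices of saturated patterns, and this advantage disappears as $\gamma\to\infty$.

The condition $\zeta_0<1$ is essential to our proofs. For targets filling $[-1,1]$, saturation can be arbitrarily cheap, and we make no claim about that case. We have not extended Theorem 2 to general target distributions. Finally, the results concern global minima, and we do not know whether a learning rule reaches them.

## Appendix. Proofs of the theorems

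In A.1 and A.2 we condition on typical targets, so that $cN\le|b|^2\le CN$. We take $\varepsilon<\min(\frac12,c_+)$ and $\delta$ small. There the constants may depend on $\varepsilon$, but not on $\delta$ or $\theta$. The matrix $A$ is the check matrix of $\Xi$ from Lemma 1.

### A.1. Lower bound near load one

It suffices to consider fields $h$ with $\Phi(h)\le2k/\varepsilon$, which we call admissible. Choose $K$ such that $V_\mu(b_\mu+x)\ge c_+-\varepsilon/2$ for $|x|>K$. Write $h=b+u+r$, where $u$ consists of the $m$ entries of $h-b$ exceeding $K$ in modulus. By (1) and Hölder's inequality,
$$m\le Ck,\qquad\sum_\mu|r_\mu|^s\le Ck,\qquad|r|\le C\sqrt k,\qquad|r|_1\le Ck\,\delta^{1/s-1}.$$
The entries outside the support of $u$ give $|h|\ge c\sqrt N$. Consequently $|u|\le C|h|$ and $|b+u|\ge|h|/2$.

*Fields and gain.* In the notation of (T3), the following hold w.h.p.:

- $|G|^2-|G'|^2\ge k/2$ and $|G|\le2\sqrt N$;
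- $G\cdot b\le\sqrt{kN}$;
- any $Ck$ entries of $G$ have norm at most $C'\sqrt{kL}$.

Then $G\cdot h\le C\sqrt{kL}\,|h|$ for all admissible $h$. If also $|G-h/\gamma|^2\le|G'|^2+k/4$, the number $y=|h|/\gamma$ satisfies $k/4+y^2\le2C\sqrt{kL}\,y$. This forces
$$c\sqrt{k/L}\le|h|/\gamma\le C\sqrt{kL}. \tag{4}$$
Apply (T3) to the closure of the set of vectors $h/\gamma$ with $h$ admissible and (4) violated. It follows that w.h.p. (4) holds for every admissible $h=\Xi w$, with $\gamma=|w|$.

In particular $\gamma\ge c(\delta L)^{-1/2}$, which proves the second assertion of (a). With $\bar\theta=\max(\theta,\frac12)$ we also have
$$|h|\ge c\sqrt{k/L}\;\delta^{-\bar\theta}. \tag{5}$$

*Number of saturated patterns.* By (T1) and a union bound, w.h.p. any $k$ columns of $A$ have operator norm at most $C\sqrt{kL}$. Split $r$ into blocks of $k$ entries, in decreasing order of modulus. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of its predecessor. Hence
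$$|Ar|\le C\sqrt{kL}\,\big(|r|+|r|_1/\sqrt k\big)\le Ck\sqrt L\,\delta^{1/s-1}. \tag{6}$$

If $m\ge k$ we are done, and if $m=0$ we replace it by 1. Define $t_m$ by $t_m^{k-m}=\delta^me^{-4k}$. Apply (T2) on the span of $b$ and $m$ coordinate vectors. There are at most $(2/\delta)^me^k$ such spans, so the total failure probability for each $m$ is at most $e^{-k}$. Thus w.h.p., for all $1\le m<k$ and all $m$-sparse $u$,
$$|A(b+u)|\ge t_m\sqrt k\,|b+u|.$$
Since $A(b+u)=-Ar$, (5) and (6) give $t_m\le CL\delta^\rho$, where $\rho=\bar\theta+1/s-1\ge0$. Taking logarithms,
$$mL+4k\ge(k-m)\big(\rho L-\ln(CL)\big),\qquad\text{so}\qquad\frac mk\ge\frac\rho{1+\rho}-\frac{4+\ln(CL)}L .$$
Finally $\rho/(1+\rho)=\kappa(\bar\theta)$ and $\Phi(h)\ge m(c_+-\varepsilon/2)$. This proves Theorem 1(a). ∎

### A.2. Upper bound near load one

Put
$$\rho=\theta+1/s-1,\qquad\kappa=\frac\rho{1+\rho},\qquad m=\lceil(\kappa+\varepsilon)k\rceil,\qquad t=\delta^\rho/L .$$

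*Trial fields.* At least $cN$ patterns have $(1-\zeta^\mu)^s\le c_++\varepsilon$. Among them choose $m$ disjoint sections of equal size $B\ge c/\delta$. Draw a vector $y$ by picking one site uniformly in each section and giving it an independent uniform value in $[1,2]$.

Let $u$ be the positive multiple of $y$ with $|b+u|=\gamma\sqrt k$. It exists because $|b|\le C\delta^\varepsilon\gamma\sqrt k$.

Let $\hat b=b/|b|$, and let $\Pi$ project onto $b^\perp$. Every $2m$-sparse vector $v$ satisfies
$$|v\cdot\hat b|\le C\sqrt\delta\,|v|. \tag{7}$$
Condition on $a=A\hat b$, which w.h.p. has $|a|^2\le2k$. Apply Lemma 2 to $A$ on $b^\perp$, with
$$x=\frac{\Pi u}{|\Pi u|},\qquad\lambda=\frac{(b+u)\cdot\hat b}{|\Pi u|},\qquad\lambda_0=C\delta^\varepsilon .$$

*Second moment.* Two independent draws pick the same site in $l$ sections, where $l$ is binomial with parameters $m$ and $1/B$. By (7),
$$|q|\le8l/m+C\delta,\qquad\operatorname{dist}(y'/|y'|,\mathbb Ry)\le2\psi .$$
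Put $\tau_0=\sqrt\varepsilon/8$ and integrate (2) over three regions.

(i) If $|q|\le L^{-1/2}$, the integrand is at most $\exp(kq^2+2k\lambda_0^2|q|)\le\exp(2k|q|/\sqrt L)$. The binomial generating function bounds the integral by $\exp(Ck\delta/\sqrt L)$.

(ii) If $|q|>L^{-1/2}$ and $\psi>\tau_0$, the integrand is at most $C^k$. Here $l\ge m/(9\sqrt L)$, which has probability at most $2^mB^{-m/(9\sqrt L)}$. The contribution is at most $\exp(Ck-ck\sqrt L)=o(1)$.

(iii) Suppose $\psi\le\tau\le\tau_0$. Each section with different sites adds at least $1/(4m)$ to the squared distance above. Hence $l\ge(1-\varepsilon/4)m\ge(\kappa+\varepsilon/2)k$. Given the sites, the values of $y'$ lie within $4\tau\sqrt m$ of a line. The tube bound gives
$$\nu^{\otimes2}(\psi\le\tau)\le C^k\delta^{(\kappa+\varepsilon/2)k}\tau^{m-1}.$$
For $\tau\ge t/2$, the identity $\rho(1-\kappa)=\kappa$ yields $\tau^{m-k}\le(2L)^k\delta^{-\kappa k}$. So (3) is at most $(CL\delta^{\varepsilon/2})^k$ times a factor independent of $N$, and tends to zero.

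By the Cauchy–Schwarz inequality, with probability at least $\exp(-Ck\delta/\sqrt L)$ some trial vector has $|A(b+u)|\le4t\gamma k$.

*Return to the couplings.* By (T1), the $k$ singular values of $A$ exceed $\sqrt N/2$, except with the negligible probability $e^{-cN}$. The projection $h$ of $b+u$ on $\ker A$ then lies within $d=8t\gamma k/\sqrt N$ of $b+u$.

By Lemma 1, with conditional probability tending to one, the preimage of $h$ has norm $(1+o(1))|h|/\sqrt k$. Rescaling it to norm exactly $\gamma$ moves the fields by at most $d+o(\sqrt N)$. We obtain $w$ with
$$|w|=\gamma,\qquad\Xi w=b+u+r,\qquad|r|\le C\sqrt N\,\delta^{1/s}/L .$$
By (1), a site outside the support of $u$ costs at most $C|r_\mu|^s$. So does a site of the support with $u_\mu+r_\mu<0$. Every other site costs at most $c_++\varepsilon$. Since $\sum|r_\mu|^s\le p^{1-s/2}|r|^s\le Ck/L$, we conclude that
$$\mathbb P\big(Nf_N(\gamma)\le(c_+\kappa+4\varepsilon)k\big)\ge\exp(-C\delta^2N/\sqrt L).$$
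By (T4), a deviation of $\varepsilon k$ from the mean has probability at most $2\exp(-c\delta^2N)$, which is smaller when $\delta$ is small. The mean of $Nf_N(\gamma)$ is therefore at most $(c_+\kappa+5\varepsilon)k$. Using (T4) once more and renaming $\varepsilon$ proves Theorem 1(b). ∎

### A.3. Rearranging a prescribed field configuration

From here on $\alpha>1$ is fixed, $\zeta^\mu=\zeta_0$ and $b_\mu=b_0$.

**Lemma 3.** *There is $\beta>0$ such that the following holds for all $\beta_0,D>0$ and all sufficiently large $N$. Let $h\in\mathbb R^p$ be deterministic, vanish on a set $S$ of $N-1$ sites, and have $W$ negative entries. Put $\mathcal N(r)=\#\{\mu\notin S:|h_\mu|\le r\}$ and $j=\mathcal N(1)$. Suppose that*
$$\beta_0N\le j\le\beta N,\qquad\mathcal N(r)\le r^2j\quad(r\ge1).$$
*Put $R=(N/j)^2$. Then, with probability at least $1-e^{-DN}$, there is $v$ with $|v|\le50$ and*
$$\Phi\big(R(h+\Xi v)\big)\le c_+k+\Delta W-c_+j/400 .$$

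*Proof.* We choose $K$ large, then $\varepsilon$ small, then $\beta$ small. Constants may depend on $K$ and $\varepsilon$, but not on $\beta$. Put $\varphi=j/N$ and $d=b_0/R$. Let $Q=\{\mu\notin S:|h_\mu|\le K\}$ and $n=|Q|$, so that $j\le n\le K^2j$.

*Trial displacements.* The sites of $S\cup Q$ are declared active independently, with probabilities $\pi_\mu$. We take $\pi_\mu=0.49j/(N-1)$ on $S$, $\pi_\mu=1/2$ on the sites of $Q$ with $|h_\mu|\le1$, and $\pi_\mu=1$ on the rest of $Q$.

Let the $Y_\mu$ be independent, uniform on $[\varepsilon,2\varepsilon]$ with probability $1/(1+\varepsilon)$ and uniform on $[-2,-1]$ otherwise. They have mean zero. Put $\Lambda_\mu=1$ on $Q$ and $\Lambda_\mu=\Lambda$ on $S$, where $0.49j\Lambda^2\mathbb EY^2=400n$. Then $1\le\Lambda\le C$. Define
$$x_\mu=\mathbf 1_{\{\mu\text{ active}\}}\Big[\frac{h_\mu-d}{\pi_\mu}+\Lambda_\mu Y_\mu\Big],\qquad u_\mu=x_\mu-(h_\mu-d).$$
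The $u_\mu$ are independent and centred. On $Q$ we have $|u_\mu|\le4$. On $S$ we have $|u_\mu|\le C$ and $\mathbb Eu_\mu^2\le C\varphi$.

We condition on the following events, which hold w.h.p.:

- $200n\le|u|^2\le800n$;
- the number of active sites lies between $n-j/50$ and $n-j/200$;
- between $j/4$ and $j/2$ active sites lie in $S$;
- at most $2\varepsilon n$ active sites have $Y_\mu<0$.

Since $R(h_\mu+u_\mu)=b_0+Rx_\mu$, inactive sites cost nothing. An active site with $h_\mu\ge0$ and $Y_\mu>0$ has $x_\mu>0$, and costs at most $c_+$. Hence
$$\sum_{S\cup Q}V_\mu\big(R(h_\mu+u_\mu)\big)\le c_+\Big(n-\frac j{200}\Big)+\Delta\big(\#\{\mu\in Q:h_\mu<0\}+2\varepsilon n\big). \tag{8}$$

*Second moment.* Let $X$ consist of the rows $S\cup Q$ and the first $N-1$ columns of $\Xi$. Its check matrix $A$ has $n$ rows. Apply Lemma 2 to the law of $u/|u|$, with $\lambda_0=0$ and $t=\varphi^3$.

If $|q|\ge z$, then $|u\cdot u'|\ge200zn$. The part of $u\cdot u'$ on $Q$ is a sum of $n$ centred terms bounded by 16. The part on $S$ satisfies, before conditioning,
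$$\ln\mathbb E\,e^{\lambda\,u_S\cdot u'_S}\le C\lambda^2e^{C|\lambda|}\varphi n .$$
Hoeffding's inequality on $Q$ and the choice $\lambda=\pm z$ on $S$ give
$$\nu^{\otimes2}(|q|\ge z)\le8e^{-19z^2n}. \tag{9}$$
For $|q|\le\frac12$ the integrand in (2) is at most $e^{nq^2}$, so this region contributes at most $3/2$.

If $|q|>\frac12$, the part on $S$ is at least $84n$ in modulus. Taking $|\lambda|$ large and then $\beta$ small makes this less probable than $e^{-C'n}$, for any prescribed $C'$. So for any fixed $\tau_0$, the region $|q|>\frac12$, $\psi>\tau_0$ contributes $o(1)$.

Finally let $\psi\le\tau\le\tau_0$. Then $|u'-zu|\le C\tau\sqrt n$ for some $|z|\le2$. A site of $S$ that is active for $u'$ but not for $u$ has $|u'_\mu-zu_\mu|\ge\varepsilon/2$. Fix $\tau_0$ so small that there are at most $j/8$ such sites. Then at least $j/8$ sites of $S$ are active for both, which has probability at most $2^j\varphi^{j/8}$.

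Given the active sites, the active entries of $u'$ are bounded and have densities at most $1/\varepsilon$. The tube bound yields
$$\nu^{\otimes2}(\psi\le\tau)\le C^n\varphi^{j/8}\tau^{n-j/50-1}.$$
Thus (3) is at most a bounded multiple of $C^n\varphi^{(1/8-3/50)j}$, which is $o(1)$ for small $\beta$.

Altogether $\mathbb E|Z|^2\le2$, whence $\mathbb P(|Z|\ge\frac14)\ge\frac18$. The same estimates show that $\mathbb E(Z\otimes Z)(|q|>1/\ell)\to0$ for every fixed $\ell$.

*Many solutions.* Sample $\ell$ times from $Z/|Z|$. With probability at least $1/9$ we find trial vectors $u^1,\dots,u^\ell$ with $|Au^i|\le Ctn$ and pairwise overlaps at most $1/\ell$ in modulus. Their Gram matrix has norm at most $1600n$.

Projection on $\ker A$ does not increase this norm, and by (T1) it moves each vector by at most $Ctn/\sqrt N$. Let $v^i$ be the preimages of the projections under $X$, padded with a zero. By Lemma 1 and polarization, w.h.p. the matrix $(v^1,\dots,v^\ell)$ has operator norm at most 50. Using $Xv^i$ in place of $u^i$ changes (8) by at most $CRtn=C\varphi n$.

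The other $k+1-n$ rows of $\Xi$ are independent of the $v^i$. W.h.p. the number of them with $|\xi^\mu\cdot v^i|>|h_\mu|/2$ is at most
$$2\sum_{|h_\mu|>K}e^{-h_\mu^2/20000}+o(N).$$
Because $\mathcal N(r)\le r^2j$, this is an arbitrarily small multiple of $j$ when $K$ is large. Each remaining row costs at most $c_+$ if $h_\mu>0$, and at most $c_-$ otherwise.

Adding these bounds, the following event has probability at least $1/10$: there is an $N\times\ell$ matrix of norm at most 50, all of whose columns satisfy
$$\Phi\big(R(h+\Xi v^i)\big)\le c_+k+\Delta W-c_+j/300 .$$

*Amplification.* By (T5), with probability at least $1-e^{-DN}$ we can write $\Xi=\Xi_0+F$, where $\Xi_0$ lies in this event and $F$ has squared Frobenius norm at most $5DN$. For the columns belonging to $\Xi_0$ we have $\sum_i|Fv^i|^2\le CDN$. One of them therefore has $|Fv^i|^2\le CDN/\ell$. Replacing $\Xi_0$ by $\Xi$ changes its cost by at most $C\beta_0^{-2}N\sqrt{D/\ell}$. This is less than $c_+j/1200$ for a large fixed $\ell$. ∎

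### A.4. Proof of Theorem 2

By (T2) and a union bound over sets of rows, for every $\beta'>0$ there is $r_1(\beta')>0$ such that w.h.p.
$$\#\{\mu:|\xi^\mu\cdot z|\le r_1(\beta')\,|z|\}<N-1+\beta'N\qquad\text{for all }z\ne0. \tag{10}$$
Put $p_0=N+\lfloor k/2\rfloor$ and $\|z\|=N^{-1}\sum_{\mu\le p_0}|\xi^\mu\cdot z|$. By (10) and (T1), w.h.p. $c|z|\le\|z\|\le C_0|z|$ for all $z$.

We shall choose $r_0$ small, then $\sigma$ small, then $\Gamma$ large. Define
$$W=\min_{\|z\|=1}\#\{\mu:\xi^\mu\cdot z<-\sigma\}.$$
The minimizers form a compact set. Let $z^*$ be its lexicographically largest element, and put $y=\Xi z^*/|z^*|$.

*Contacts.* At least $N-1$ of the numbers $\xi^\mu\cdot z^*$ lie in $\{0,-\sigma\}$. Otherwise some nonzero vector would be orthogonal to all the corresponding inputs and to $\sum_{\mu\le p_0}\operatorname{sign}(\xi^\mu\cdot z^*)\xi^\mu$. Small moves along it, in either direction, would preserve both the norm and the count. This contradicts the choice of $z^*$. Let $S$ consist of $N-1$ such sites.

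*Small positive fields.* For $\mu>p_0$, let $z^{(\mu)}$ be defined like $z^*$, with pattern $\mu$ deleted. If $\xi^\mu\cdot z^{(\mu)}>0$, restoring the pattern can only shrink the set of minimizers, and leaves $z^{(\mu)}$ in it. In that case $z^*=z^{(\mu)}$.

Since $\xi^\mu$ is independent of $z^{(\mu)}$, we get $\mathbb P(0<y_\mu\le r_0)\ge r_0/3$. The expected number of such fields is thus at least $kr_0/6$. With probability at least $kr_0/(12p)$, there are at least $kr_0/12\ge\beta_0N$ of them, where $\beta_0=(\alpha-1)r_0/13$.

*A good finite gain.* On this event, round $y$ towards zero to a vector $\tilde y$ with entries in $2C_0\sigma\mathbb Z$. Then $\tilde y$ vanishes on $S$ and has at most $W$ negative entries. Let $r$ be the smallest maximizer over $[r_0,\infty)$ of
$$r^{-2}\,\#\{\mu\notin S:|\tilde y_\mu|\le r\}.$$
Comparison with $r_0$ gives $r^2\le12r_0p/k$. Take $r_0$ and $\sigma$ so small that $r+2C_0\sigma\le r_1(\beta)$, with $\beta$ from Lemma 3. By (10) and the choice of $r$, the vector $h=\tilde y/r$ satisfies the hypotheses of that lemma.

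Although $h$ depends on $\Xi$, w.h.p. $|\tilde y|\le C\sqrt N$. The pair $(\tilde y,S)$ therefore lies in a deterministic set of at most $e^{D'N}$ elements, with $D'$ depending on $\sigma$. Lemma 3 with $D=D'+1$ holds w.h.p. for all eligible pairs at once.

For the resulting $v$, put
$$w=R\Big(\frac{z^*}{r|z^*|}+v\Big),\qquad\text{so that}\quad|w|\le\beta_0^{-2}(r_0^{-1}+50).$$
Each field of $w$ differs from the corresponding entry of $R(h+\Xi v)$ by at most $2C_0\sigma/(\beta_0^2r_0)$. With $\eta=c_+\beta_0/1600$ and $\sigma$ small, it follows that
$$E(w)\le c_+k+\Delta W-3\eta N. \tag{11}$$
This holds with probability bounded away from zero as $N\to\infty$.

*High gain.* Given $\beta'>0$, choose $K'$ so that $V_\mu(h)\ge c_\pm-\beta'$ for $\pm h>K'$. Let $\Gamma$ be large and $|w'|\ge\Gamma$. By (10), at most $N+\beta'N$ fields of $w'$ lie in $[-K',K']$. By the definition of $W$, at least $W$ fields lie below $-\sigma\|w'\|\le-K'$. For small $\beta'$ we obtain, w.h.p.,
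$$\inf_{|w'|\ge\Gamma}E(w')\ge c_+k+\Delta W-\eta N. \tag{12}$$

Enlarge $\Gamma$ so that it exceeds the bound on $|w|$. By (11) and (12), the difference
$$\inf_{|w'|\ge\Gamma}E(w')-\min_{|w'|\le\Gamma}E(w')$$
is at least $2\eta N$ with probability bounded away from zero. By (T4) it lies within $o(N)$ of its mean w.h.p. It is therefore at least $\eta N$ w.h.p. ∎
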